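# Immune networks: the limits of clique architecture at medium and high load

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the diluted immune network of Agliari, Annibale, Barra, Coolen and Tantari, $N$ helper clones store $P\sim\alpha N^\delta$ random patterns whose entries are nonzero with probability $cN^{-\gamma}$. Two helpers are linked when their Hebbian coupling does not vanish. Parallel retrieval has been associated with an architecture in which each pattern forms a clique. We determine how far this architecture extends, for $0<\gamma<1$ and $0<\delta\le1$, with probability tending to one. First, a clique comparable in size to a pattern exists if and only if $\delta\le\max(\gamma,3\gamma-1)$. Second, we find the growth exponent of the clique number everywhere, and its leading constant off a countable family of lines. For $\gamma<1/2$ the exponent drops discontinuously at $\delta=\gamma$, vanishes at $\delta=2\gamma$, and then grows again. Finally, for $\gamma<\delta<2\gamma$ and off those lines, almost all nodes of a largest clique agree, up to an overall sign, on $\lceil(1-\gamma)/(3\gamma-\delta)\rceil$ patterns. The phase diagram therefore has infinitely many regions.

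## 1. Introduction

Associative networks with blank pattern entries can recall several patterns at once [2]. This has made them a model for the coordination of many B-clones by one population of helper T-clones. Agliari, Annibale, Barra, Coolen and Tantari [1] studied them with $P\sim\alpha N^\delta$ patterns, each occupying a fraction $cN^{-\gamma}$ of the helpers. Later work addressed finite connectivity [3, 4] and dynamics [5].

The analysis in [1] has a thermodynamic and a topological part. The first gives simultaneous recall of all patterns, with finite amplitude, for $\delta\le\gamma$. The second describes the helper graph in the same region as an assembly of cliques, one for each pattern. For $\delta>2\gamma$ almost all pairs of helpers are linked, and the graph is classified there as fully connected. We ask how far the clique description can be extended, and what replaces it.

The difficulty is that cytokines carry signs. Two helpers which share a B-clone lose their link if other shared clones cancel its contribution. The relevant earlier results fall into two groups.

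- Without signs one has a random intersection graph [6]. Nikoletseas, Raptopoulos and Spirakis [7] showed that, for $\delta<1$ and $\delta\le2\gamma$, its largest clique comes from a single pattern. This is the closest result to ours. Related work covers sparse intersection graphs [8] and intersecting subfamilies of random hypergraphs [9, 10]. In these settings a shared element always produces a link.
- With signs, a clique is a family of ternary vectors avoiding the inner product zero. Extremal problems with forbidden intersections or inner products have a long history [11–14]. Those results bound families in the whole space or in a well-spread ambient family, whereas here the family must be found among $N$ random vectors.

To our knowledge the clique number of the signed graph has not been determined before. It differs from the unsigned one by a power of $N$ whenever $\delta>\max(\gamma,3\gamma-1)$.

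We borrow several methods: the spread decomposition of Kupavskii and Zakharov [14], sequential exposure in the manner of Alon and Rödl [17], and Frieze's combination of a second moment with concentration [18]. Inner products on large product sets have also been studied in communication complexity [15, 16]. What we need in addition is the probability of a cancellation on such sets, with its exact constant.

Section 2 defines the model and states the results. Section 3 collects estimates on cancellations. Section 4 treats the diluted regime $\delta<2\gamma$, and Section 5 the dense regime. Section 6 gives our conclusions. Two calculations of link probabilities are in the appendices.

## 2. The helper network and its cliques

### 2.1. Definitions

Fix $\alpha,c>0$, $\gamma\in(0,1)$ and $\delta\in(0,1]$. Let $P/N^\delta\to\alpha$ and put
$$p=cN^{-\gamma},\qquad \lambda=Pp,\qquad \ell=Pp^2,\qquad L=\log N .$$
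The variables $\xi_i^\mu$, with $i\le N$ and $\mu\le P$, are independent. Each equals $+1$ or $-1$ with probability $p/2$, and $0$ otherwise. Write $\nu$ for the law of a string $\xi_i$ on $\Omega=\{0,\pm1\}^P$, and $\nu_A$ for $\nu$ conditioned on a set $A$.

The graph $\mathcal G$ links distinct nodes $i,j$ when $J_{ij}=\xi_i\cdot\xi_j\neq0$. Its clique number is $\omega$. We write *whp* for "with probability tending to one". Asymptotic relations between random quantities are meant in probability.

For $\tau\in\Omega$, let $|\tau|$ be the size of its support, and let $[\tau]$ be the set of strings that agree with $\tau$ on that support. If $|\tau|=d\ge1$, we call
$$V_\tau=\{i:\ \xi_i\in[\tau]\cup[-\tau]\}$$
a *module of order $d$*. Its expected size is $M_d=2N(p/2)^d$. The modules of order one are the supports of the patterns. For each fixed $h\ge1$, Chernoff's bound shows that whp, simultaneously for all $|\tau|=h$,
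$$\#\{i:\xi_i\in[\tau]\}\le 2N(p/2)^h+L^2,\qquad\text{and}\qquad |V_\tau|\sim M_h\ \text{ if }h\gamma<1. \tag{1}$$

Two nodes in a module of order $d$ lose their link when the other patterns cancel a coupling of size $d$. This will be governed by
$$q_d=e^{-\ell}\mathcal I_d(\ell)=\sum_{\substack{u,v\ge0\\u-v=d}}e^{-\ell}\frac{(\ell/2)^{u+v}}{u!\,v!}, \tag{2}$$
where $\mathcal I_d$ is the modified Bessel function. If $\ell\to0$, then $q_d=(1+O(\ell))(\ell/2)^d/d!$. If $\ell\to\infty$, then $q_0\sim(2\pi\ell)^{-1/2}$.

### 2.2. The phase diagram

**Theorem 1.** *Whp $\omega=N^{\kappa+o(1)}$, where*
$$\kappa=\begin{cases}1-\gamma,&\delta\le\gamma,\\ \max_{h\in\{1,2,\dots\}}\ \min\{1-h\gamma,\ h(2\gamma-\delta)\},&\gamma<\delta<2\gamma,\\ \delta/2-\gamma,&\delta\ge2\gamma.\end{cases}$$

The middle line expresses a competition: modules of higher order are smaller, but their links are harder to cancel. In that range put
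$$w=3\gamma-\delta,\qquad d=\Big\lceil\frac{1-\gamma}{w}\Big\rceil,\qquad \kappa'=\max\{1-(d+1)\gamma,\ (d-1)(2\gamma-\delta)\}.$$
From $w>\gamma$ and $(d-1)w<1-\gamma\le dw$ one obtains $d\gamma<1$ and
$$\kappa=\min\{1-d\gamma,\ d(2\gamma-\delta)\}\ge\kappa', \tag{3}$$
with strict inequality unless $dw=1-\gamma$.

**Theorem 2.** *Whp the clique number is as follows.*

| Load | Further condition | Clique number |
|---|---|---|
| $\delta<\gamma$ | | $\omega\sim Np$ |
| $\delta=\gamma$ | | $\omega=\Theta(Np)$ |
| $\gamma<\delta<2\gamma$ | $dw>1$ | $\omega\sim M_d$ |
| $\gamma<\delta<2\gamma$ | $dw=1$ | $\omega=\Theta(M_d)$ |
| $\gamma<\delta<2\gamma$ | $1-\gamma<dw<1$ | $\omega\sim 2q_d^{-1}\log(M_dq_d)$ |
| $\gamma<\delta<2\gamma$ | $dw=1-\gamma$ | $\omega=q_d^{-1}N^{o(1)}$ |
| $\delta=2\gamma$ | | $\omega=\Theta(\log N)$ |
| $\delta>2\gamma$ | | $\omega\sim2q_0^{-1}\log(Nq_0)$ |

*Moreover, if $\gamma<\delta<2\gamma$, then whp every clique has at most $N^{\kappa'+o(1)}$ nodes outside some module of order $d$.*

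Theorem 1 follows from Theorem 2 and (3). Unless $dw=1-\gamma$, the last assertion places almost all of a largest clique in one module of order $d$. For example, at $(\gamma,\delta)=(0.3,0.35)$ a pattern occupies about $cN^{0.7}$ nodes. A largest clique has only about $\frac12c^2N^{0.4}$ nodes, and it is built on two patterns.

**Corollary 3.** *If $\delta\le\max(\gamma,3\gamma-1)$, then whp $\omega=\Theta(Np)$. Otherwise there is $b>0$ such that whp $\omega\le N^{-b}\,Np$, and any $P$ cliques together contain at most a fraction $N^{-b}$ of the links of $\mathcal G$.*

## 3. Cancellation of links

### 3.1. Link probabilities on large sets of strings

Call $A\subseteq\Omega$ *large* if $\nu(A)\ge N^{-10}$. In the next two lemmas $A$ and $B$ are large, and $y\sim\nu_A$ and $x\sim\nu_B$ are independent. The estimates are uniform in $A$ and $B$. They are proved in Appendices A and B.

**Lemma 4.** *Let $\gamma<\delta\le2\gamma$ and fix $t\in\mathbb Z$.*

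*(a) If $\nu_A(y^\mu\ne0)\le L^{-2}$ for all $\mu$, then $\mathbb P(x\cdot y=t)\ge(1-o(1))q_{|t|}$.*

*(b) If $\delta=2\gamma$, then for large $N$ the probability $\mathbb P(x\cdot y=t)$ is bounded below by a positive constant, with no further condition on $A$.*

**Lemma 5.** *If $\delta>2\gamma$, then $\mathbb P(x\cdot y=0)=(1+O(L^4/\sqrt\ell))\,q_0$.*

### 3.2. Sequential exposure

A list of $k$ strings is *flat* if each coordinate is nonzero in at most $kL^{-4}$ of them.

**Lemma 6.** *Let $\gamma<\delta<2\gamma$, fix $t\in\mathbb Z$ and $\varepsilon\in(0,1)$, and put $q=q_{|t|}$. Let $x_1,\dots,x_k,y_1,\dots,y_k$ be independent with law $\nu$. For large $N$:*

*(a) If $L\le k\le5L/q$, the probability that $(x_i)$ is flat and $x_i\cdot x_j\ne t$ for all $i\neq j$ is at most $3^ke^{-(1-\varepsilon)qk^2/2}$.*

*(b) If $k\ge L^2/q$, the probability that $(y_j)$ is flat and $x_i\cdot y_j\ne t$ for all $i,j$ is at most $2^{k+1}N^{-5k}$.*

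*Proof.* We construct sets $\Omega=A_1\supseteq A_2\supseteq\cdots$, with $A_i$ determined by $x_1,\dots,x_{i-1}$. To obtain $A_{i+1}$, first delete from $A_i$ all $y$ with $x_i\cdot y=t$. Then, as long as the current set $A$ is large and some $\mu$ has $\nu_A(y^\mu\neq0)>L^{-2}$, *mark* the least such $\mu$ and delete all $y$ with $y^\mu\ne0$.

Each mark multiplies the measure by at most $1-L^{-2}$, so there are at most $11L^3$ marks in total. In a flat list, therefore, at most $11k/L$ strings are nonzero at a marked coordinate.

Put $q'=(1-\varepsilon/2)q$. If $A_i$ is large, let
$$B_i=\{x:\ \nu_{A_i}(x\cdot y=t)<q'\},$$
and otherwise let $B_i=\emptyset$. Lemma 4(a) shows that $B_i$ cannot be large. Call $i$ *bad* if $x_i\in B_i$. After $g$ indices that are not bad, the current set has measure at most $\max(e^{-q'g},N^{-10})$.

(a) On the event in question, $x_i\in A_i$ for all but at most $11k/L$ indices. Fix which indices have $x_i\notin A_i$, and which of the others are bad. There are at most $3^k$ choices. Suppose that $u$ of the others are bad and $g$ are not. Since $N^{-10}\le e^{-qk}$, successive conditioning bounds the probability of this choice by
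$$\exp\Big(-q'\tbinom g2-qku\Big)\le\exp\Big(-q'\tbinom{g+u}2\Big).$$
As $g+u\ge k-11k/L$, the claim follows.

(b) The probability that at least $k/2$ indices are bad is at most $2^kN^{-5k}$. Otherwise $\nu(A_{k+1})\le N^{-10}$. The event requires at least half of the $y_j$ to lie in $A_{k+1}$, which then has conditional probability at most $2^kN^{-5k}$. ∎

We assumed only that $P/N^\delta\to\alpha$. Lemma 6 therefore remains valid after a bounded number of coordinates is deleted, which changes $q$ by a factor $1+o(1)$.

### 3.3. From clique probabilities to clique numbers

The following is Frieze's argument [18], in the form we need.

**Lemma 7.** *Consider a graph on $M\le N$ nodes carrying independent labels, in which each link is determined by the labels at its ends. Let $1/q$ and $Mq$ both exceed a positive power of $N$. For each fixed $a\in(0,5/2]$ put $k=\lfloor aq^{-1}\log(Mq)\rfloor$, and suppose that*
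$$\mathbb P(I\text{ is a clique})\ge e^{-qk^2/2-o(k)},\qquad \mathbb P(I,I'\text{ are cliques})\le e^{-qk^2+qs^2/2+o(k)} \tag{4}$$
*uniformly over $k$-sets $I,I'$, where $s=|I\cap I'|$. Then the clique number is asymptotic to $2q^{-1}\log(Mq)$.*

*Proof.* Let $X$ count the cliques of size $k$, and let $W$ be the clique number. For $a>2$, the case $s=k$ of (4) gives $\mathbb EX\le(O(1)(Mq)^{1-a/2})^k\to0$.

Let $a<2$. Two uniform $k$-sets meet in $s$ nodes with probability at most $\binom ks(k/M)^s$, and $e^{qs^2/2}\le(Mq)^{as/2}$. Hence
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le e^{o(k)}\Big(1+\frac kM(Mq)^{a/2}\Big)^k=e^{o(k)},$$
so $\mathbb P(W\ge k)\ge e^{-o(k)}$. Changing one label changes $W$ by at most one, and $W\ge k$ is certified by $k$ labels. For such a variable, Talagrand's inequality [19, Chapter 7] states that
$$\mathbb P(W\le k-u\sqrt k)\,\mathbb P(W\ge k)\le e^{-u^2/4}.$$
Taking $u=\varepsilon\sqrt k$ gives $W>(1-\varepsilon)k$ whp. ∎

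## 4. Diluted regime: single patterns and their mixtures

### 4.1. Loads $\delta\le\gamma$

Here $\lambda=O(1)$. The nodes whose only nonzero entry lies in the first pattern form a clique of size $(1+o(1))e^{-\lambda}Np$.

For the upper bound we give a direct argument, although it also follows from the unsigned theory [7]. Whp each string has at most $L$ nonzero entries. By (1), any two patterns share at most $2Np^2+4L^2$ nodes.

Let $I$ be a clique with at least two nodes. All its strings meet the support of any one of them, so some coordinate $\mu$ is nonzero on at least $|I|/L$ nodes of $I$. If a member of $I$ vanishes at $\mu$, each of those nodes also uses one of that member's coordinates. In this case
$$|I|\le L^2(2Np^2+4L^2)=o(Np).$$
Otherwise $I$ lies in the support of pattern $\mu$, so $|I|\le(1+o(1))Np$. This proves the first two rows of the table.

### 4.2. Construction of cliques for $\gamma<\delta<2\gamma$

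Put $q=q_d$, and note that $M_dq=\Theta(N^{1-dw})$. Fix $\tau$ with $|\tau|=d$ and condition on all entries in its support. We may assume that $M=|V_\tau|\sim M_d$.

Reversing a string does not change $\mathcal G$, so we reverse the strings in $[-\tau]$. The remaining $P-d$ coordinates are still independent with their original law. Two nodes of $V_\tau$ now have positive coupling unless their signs are opposite on at least $d$ of these coordinates.

To make this a monotone event, give node $i$ a random set $\eta_i$ of symbols $(\mu,\pm)$. Each symbol is included independently with probability $p'$, where $1-(1-p')^2=p$. Obtain $\xi_i^\mu$ by choosing uniformly among the included signs at $\mu$, and set it to zero if there are none. This gives the correct law, and $p'=(1+O(p))p/2$.

For $i<j$ and a set $T$ of $d$ symbols, let
$$E_{ijT}=\{T\subseteq\eta_i,\ -T\subseteq\eta_j\}.$$
Say that $i$ and $j$ *conflict* if some $E_{ijT}$ occurs. A set without conflicts is a clique of $\mathcal G$.

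Let $\mathcal E$ be a set of pairs among $k=O(L/q)$ nodes. The events belonging to these pairs have total probability
$$\Lambda=|\mathcal E|\binom{2(P-d)}d(p')^{2d}=(1+O(N^{-b}))\,q|\mathcal E|$$
for some $b>0$. Let $\Delta$ be the sum of $\mathbb P(E\cap E')$ over ordered pairs of distinct events that require a common symbol at a common node. Given one event, the conditional probabilities of the others are bounded as follows.

- Those on the same pair of nodes, with $1\le h<d$ common symbols, sum to $O(\ell^{d-h})$.
- Those sharing exactly one node, with $h\ge1$ common symbols there, sum to $O(kP^{d-h}p^{2d-h})=O(L\lambda^{-h})$.

Thus $\Delta=O(\Lambda(\ell+L/\lambda))$, and the factor $\ell+L/\lambda$ is polynomially small.

If $dw\ge1$, we may take all pairs in $V_\tau$. The number of events that occur has mean $O(M^2q)$ and variance at most $\Lambda+\Delta=O(M)$. For $dw>1$ there are whp $o(M)$ conflicts, and deleting one node from each leaves a clique of size $(1-o(1))M_d$. For $dw=1$ there are whp $O(M)$ conflicts, and Turán's theorem gives a clique of size $\Omega(M_d)$.

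If $dw<1$, we use the inequalities of Harris and Janson [19, Chapters 6 and 8]:
$$\prod_E(1-\mathbb P(E))\le\mathbb P(\text{no event }E\text{ occurs})\le e^{-\Lambda+\Delta}.$$
Since $\Lambda=O(kL)$, both bounds equal $e^{-q|\mathcal E|+o(k)}$. This is (4) for the graph of non-conflicting pairs. Lemma 7 gives
$$\omega\ge(2-o(1))\,q_d^{-1}\log(M_dq_d). \tag{5}$$

### 4.3. Every large clique lies almost entirely in one module

We continue to assume $\gamma<\delta<2\gamma$, and work on the event (1) for $h=d,d+1$. Put
$$m=L^{5d+8}\big(Np^{d+1}+q_{d-1}^{-1}\big)=N^{\kappa'+o(1)},\qquad k_0=\lceil L^7/q_{d-1}\rceil.$$
A set $I$ of nodes is a *block with core $\tau$* if all its strings lie in $[\tau]$, and each coordinate outside the support of $\tau$ is nonzero on at most a fraction $L^{-5}$ of $I$.

**Step 1.** *Every set of at least $m$ nodes contains a block of size at least $4k_0$ whose core has size at most $d$.*

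Start with the core $0$. If a coordinate violates the block condition, retain the nodes carrying its more frequent nonzero sign, and add that entry to the core. Each such step retains at least a fraction $(2L^5)^{-1}$ of the nodes. After $d+1$ steps at least $2^{-d-1}L^3(Np^{d+1}+1)$ nodes would remain, contrary to (1). So the process stops within $d$ steps, with at least $2^{-d}L^8/q_{d-1}\ge4k_0$ nodes.

**Step 2.** *Whp the following holds. Take two blocks of size at least $4k_0$, with cores $\tau,\tau'$ of size at most $d$, which are either disjoint or identical with the same core. If their union is a clique, then $|\tau\cdot\tau'|=d$.*

Suppose that $t=-\tau\cdot\tau'$ has $|t|\le d-1$. Let $S$ be the union of the supports of the cores. From each block discard the nodes that are nonzero somewhere in $S$ outside their own core. This removes at most a fraction $dL^{-5}$.

Now choose disjoint random $k_0$-sets, one from each block. In the second set, the number of nonzero entries at a coordinate outside $S$ is hypergeometric with mean at most $2k_0L^{-5}$. It exceeds $k_0L^{-4}\ge L^3$ with probability at most $e^{-L^3}$. Hence we can choose the sets so that the second is flat outside $S$.

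All couplings between the two sets are nonzero, so their strings, restricted to the complement of $S$, avoid the inner product $t$. Since $q_{|t|}k_0\ge L^2$, Lemma 6(b) applies. A union bound over $S$, $t$ and the two sets bounds the probability of any such configuration by
$$O(P^{2d})\,N^{2k_0}\,2^{k_0+1}N^{-5k_0}=o(1).$$

**Step 3.** Let $I$ be a clique with at least $m$ nodes. Step 1 gives a block in $I$ with some core $\tau$. Applying Step 2 to this block and itself gives $|\tau|=d$.

If $I\setminus V_\tau$ had at least $m$ nodes, it would contain a second block, whose core satisfies $|\tau'|\le d$ and $|\tau\cdot\tau'|=d$. This forces $\tau'=\pm\tau$, which is impossible outside $V_\tau$. Therefore
$$|I\setminus V_\tau|<m. \tag{6}$$
This proves the last assertion of Theorem 2.

### 4.4. The largest clique inside a module

By (1) and (6), $\omega\le(1+o(1))M_d+m$. Together with (3) and Section 4.2, this settles the cases $dw\ge1$.

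Let $dw<1$ and $q=q_d$. For each $\tau$ of size $d$, condition and reverse signs as in Section 4.2. A clique in $V_\tau$ then gives strings on the remaining coordinates which pairwise avoid the inner product $-d$. By (1), each of these coordinates is nonzero on at most $mL^{-4}$ nodes of $V_\tau$. Every list of at least $m$ of these strings is therefore flat.

Suppose that $dw>1-\gamma$. Fix $a\in(2,3)$ and let $k=\lceil aq^{-1}\log(M_dq)\rceil$. By (3), $m=o(k)$. Choose $\varepsilon$ with $(1-\varepsilon)a>2$. By Lemma 6(a), the probability that some module of order $d$ and size at most $2M_d$ contains a flat $k$-clique is at most
$$(2P)^d\Big(\frac{6eM_d}{k}\,e^{-(1-\varepsilon)qk/2}\Big)^k=o(1).$$
Hence $\omega\le k+m$ whp, which matches (5).

If $dw=1-\gamma$, take $k=\lceil m+L^2/q\rceil=q^{-1}N^{o(1)}$. Apply Lemma 6(b) to the two halves of a $2k$-clique, with a union bound as in Step 2. Whp no module of order $d$ contains such a clique, so $\omega\le2k+m$. With (5), this completes the diluted regime.

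## 5. Dense regime: small cliques at high connectivity

### 5.1. The line $\delta=2\gamma$

Repeat the proof of Lemma 6(b) with no marking, using Lemma 4(b) and taking for $q'$ the constant that it provides. Flatness is then unnecessary, and $k=\lceil CL\rceil$ suffices for a large constant $C$. For $t\in\{0,1\}$, two given disjoint $k$-sets avoid the inner product $t$ with probability at most $2^{k+1}N^{-5k}$.

Thus whp every set of $2k$ nodes contains both a linked and an unlinked pair. In particular $\omega<2k$. The Erdős–Szekeres bound on Ramsey numbers gives
$$N<\binom{\omega+2k}{\omega}\le(4ek/\omega)^\omega,$$
so $\omega=\Omega(L)$ as well.

### 5.2. Loads $\delta>2\gamma$

We verify (4) with $M=N$, $q=q_0$ and $qk\le5L/2$. Put $q_\pm=(1\pm L^5/\sqrt\ell)q$. For a large set $A$, call $x$ *bad for $A$* if $\nu_A(x\cdot y=0)\notin[q_-,q_+]$. If $A$ is not large, no string is bad for it. By Lemma 5, applied to each side of the interval, the bad strings have measure less than $2N^{-10}$.

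For the first inequality, expose the strings of $I$ in order. Let $A_i$ consist of the strings orthogonal to none of the first $i-1$. Require that the $i$th string lies in $A_i$ and is not bad for it. Inductively $\nu(A_i)\ge(1-q_+)^{i-1}\ge N^{-3}$, so
$$\mathbb P(I\text{ is a clique})\ge(1-2N^{-7})^k(1-q_+)^{\binom k2}=e^{-qk^2/2+o(k)}.$$

For the second inequality, expose $I\cap I'$, then $I\setminus I'$, then $I'\setminus I$. The *predecessors* of a node $i$ are the earlier nodes that lie with it in $I$ or in $I'$. Let $n_i$ be their number, and let $A_i$ be the set of strings orthogonal to none of them. These sets are nested along $I$ and along $I'$, and $\sum_in_i=2\binom k2-\binom s2$.

Fix the set of nodes whose strings are bad for their $A_i$, and let $u$ be its size. Each of these nodes contributes a conditional probability at most $2N^{-10}$. Each other node lies in its $A_i$ with conditional probability at most $e^{-q_-(n_i-u)}$. There are at most $2k$ nodes, so the product is at most
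$$e^{-q_-\sum_in_i}\,(2N^{-10}e^{3qk})^u .$$
Summing over the possible sets gives
$$\mathbb P(I,I'\text{ are cliques})\le(1+2N^{-5/2})^{2k}\,e^{-q_-\sum_in_i}=e^{-qk^2+qs^2/2+o(k)}.$$
Lemma 7 completes the proof of Theorem 2. ∎

### 5.3. Proof of Corollary 3

The case $\delta\le\gamma$ is in the table. If $\gamma<\delta\le3\gamma-1$, then $w\ge1$ and $d=1$, so $\omega=\Theta(M_1)=\Theta(Np)$.

In all other cases Theorem 1 gives $\kappa<1-\gamma$. By Lemmas 4 and 5 with $A=B=\Omega$, the link probability $\varrho$ is at least a constant times $\min(1,\ell)$. In particular $N\varrho\to\infty$. The number of links has variance at most $N^3\varrho$, and so is asymptotic to $N^2\varrho/2$.

Any $P$ cliques contain at most $N^{\delta+2\kappa+o(1)}$ links. Their share is at most $N^{2(\kappa-1+\gamma)+o(1)}$ if $\delta\le2\gamma$, and at most $N^{-2\gamma+o(1)}$ otherwise. ∎

## 6. Conclusions

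Cliques on the scale of a pattern exist up to the load $\delta=\max(\gamma,3\gamma-1)$ and no further. Beyond it, no choice of one clique per pattern accounts for a positive fraction of the links.

For $\gamma<1/2$ this boundary coincides with the retrieval threshold of [1], and it is abrupt: the exponent $\kappa$ equals $1-\gamma$ at $\delta=\gamma$, and is below $1/2$ for every $\delta>\gamma$. For $\gamma>1/2$ the two boundaries separate. In the wedge $\gamma<\delta<3\gamma-1$ a typical pattern is still almost a clique, although the recall amplitude computed in [1] vanishes there.

At higher loads the largest cliques can be built on several patterns, whose joint contribution protects their links from cancellation. The cliques constructed in Section 4 are also unfrustrated, since all their couplings become positive after suitable spins are reversed. For $\delta<2\gamma$ the table therefore gives the size of the largest unfrustrated clique as well. The leading constants on the lines $\delta=\gamma$, $\delta=2\gamma$ and $dw=1$, and the logarithmic factor on $dw=1-\gamma$, are not determined here.

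## Appendix A. Link probabilities for $\gamma<\delta\le2\gamma$

We prove Lemma 4.

### A.1. Decomposition into spread pieces

We use the procedure of [14]. While the remaining part $A'$ of $A$ has measure at least $N^{-11}$, choose $\tau$ with $|\tau|$ maximal subject to
$$\nu(A'\cap[\tau])\ge p^{|\tau|}\nu(A').$$
The choice $\tau=0$ always satisfies this inequality. Remove the *piece* $F=A'\cap[\tau]$, whose *core* is $\tau$. Since $\nu[\tau]=(p/2)^{|\tau|}$, we have $1\ge\nu(F)/\nu[\tau]\ge2^{|\tau|}N^{-11}$. Together with maximality this gives
$$|\tau|\le16L,\qquad \nu_F\le N^{11}\nu_{[\tau]},\qquad \nu_F[\rho]\le p^{|\rho|} \tag{7}$$
for every $\rho$ whose support is disjoint from that of $\tau$. The pieces cover all but a fraction $1/N$ of $A$. Decompose $B$ in the same way.

### A.2. Two pieces

Fix pieces $F\subseteq A$ and $F'\subseteq B$, with cores $\tau$ and $\tau'$. Let $y\sim\nu_F$ and $x\sim\nu_{F'}$ be independent. We claim that for each fixed integer $s$, uniformly in the pieces,
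$$\mathbb P(x\cdot y=\tau\cdot\tau'+s)\ge(1-o(1))\,q_{|s|}. \tag{8}$$

Let $U$ be the set of coordinates outside both cores, so that $|U|\sim P$. For fixed $h\ge1$, let $\mathcal R_h$ be the set of $\rho$ supported in $U$ with $|\rho|=h$. Put $f(\rho)=\nu_F[\rho]/\nu[\rho]$, which lies in $[0,2^h]$ by (7). We first show that the average of $|f-1|$ over $\mathcal R_h$ is $o(1)$.

For $\mathcal R\subseteq\mathcal R_h$, let $Y$ count the $\rho\in\mathcal R$ with $y\in[\rho]$. Under $\nu_{[\tau]}$, the number $n$ of nonzero entries in $U$ is binomial with mean $(1+o(1))\lambda$. Given $n$, the mean of $Y$ is $\binom nh|\mathcal R|/|\mathcal R_h|$.

Reveal these $n$ signed entries one at a time. The continuations of two outcomes of a step can be coupled so that the final strings differ in at most two coordinates. The martingale increments of $Y$ are therefore at most $2n^{h-1}$. The inequalities of Chernoff and Azuma give, for each fixed $\varepsilon>0$,
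$$\nu_{[\tau]}\Big(\Big|Y-\frac{\lambda^h|\mathcal R|}{h!\,|\mathcal R_h|}\Big|>\varepsilon\lambda^h\Big)\le e^{-\Omega(\lambda)}.$$
Here $\lambda$ grows as a power of $N$, and $Y\le P^h$. By (7), the exceptional event thus contributes $o(1)$ to the mean of $Y$ under $\nu_F$. That mean equals $(p/2)^h\sum_{\mathcal R}f$, while $|\mathcal R_h|(p/2)^h\sim\lambda^h/h!$. Hence $\sum_{\mathcal R}(f-1)=o(|\mathcal R_h|)$, uniformly in $\mathcal R$. Taking $\mathcal R=\{f>1\}$ and $\mathcal R=\{f<1\}$ proves the assertion. The same holds for the function $f'$ belonging to $F'$.

Let $X_\pm$ count the $\mu\in U$ with $x^\mu y^\mu=\pm1$, and fix $u,v\ge0$ with $u+v=h$. Then $\mathbb E\binom{X_+}u\binom{X_-}v$ is the sum of $(p/2)^{2h}f(\rho)f'(\rho')$ over the pairs in $\mathcal R_h$ with equal support and exactly $v$ opposite signs. There are $|\mathcal R_h|\binom hv$ such pairs, and each member of a uniform pair is uniform in $\mathcal R_h$. Since $f$ and $f'$ are bounded and close to one on average,
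$$\mathbb E\binom{X_+}u\binom{X_-}v=(1+o(1))\frac{(\ell/2)^{u+v}}{u!\,v!}.$$

It follows that for all fixed $u,v\ge0$,
$$\mathbb P(X_+=u,\ X_-=v)\ge(1-o(1))\,e^{-\ell}\frac{(\ell/2)^{u+v}}{u!\,v!}. \tag{9}$$
If $\ell\to\alpha c^2$, this is Poisson convergence by factorial moments. If $\ell\to0$, take expectations in
$$\mathbf 1\{X_+=u,X_-=v\}\ge\binom{X_+}u\binom{X_-}v\big(1-(X_+-u)-(X_--v)\big),$$
using $\binom Xu(X-u)=(u+1)\binom X{u+1}$.

Let $E$ be the event that one of the strings has a nonzero entry in the support of the other's core, outside its own core. By (7),
$$\mathbb E\Big[\binom{X_+}u\binom{X_-}v\mathbf 1_E\Big]=O(Lp\,\ell^{u+v}),$$
so (9) still holds with $E$ excluded. Outside $E$ we have $x\cdot y=\tau\cdot\tau'+X_+-X_-$. Sum (9) over any fixed number of terms with $u-v=s$. Since $\ell$ is bounded, the tail of (2) is uniformly small relative to its first term. This proves (8).

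### A.3. Averaging over the pieces

For part (a), fix $F'$. The pieces of $A$ whose cores meet the support of $\tau'$ have total $\nu_A$-measure at most $16L\cdot L^{-2}$. For all other pieces $\tau\cdot\tau'=0$, and (8) with $s=t$ gives the claim.

For part (b), put $r_\mu=\nu_A(y^\mu\ne0)$, and let $D(r\|p)$ be the relative entropy of two Bernoulli laws. Since $\nu$ is a product measure,
$$\sum_\mu D(r_\mu\|p)\le-\log\nu(A)\le10L.$$
For $r\ge8p$ we have
$$D(r\|p)\ge r\log(r/p)-r\ge\tfrac12r\log(r/p)\ge\tfrac12r^2\log(1/p),$$
where the last step uses that $r^{-1}\log(r/p)$ decreases on $[8p,1]$. Therefore
$$\sum_\mu r_\mu^2\le64\ell+\frac{20L}{\log(1/p)}=O(1),$$
and likewise for $B$. By Cauchy–Schwarz, the supports of $y\sim\nu_A$ and $x\sim\nu_B$ have bounded expected intersection. With probability at least $1/2$, the two strings therefore lie in pieces with $|\tau\cdot\tau'|\le C$, for a constant $C$. Apply (8) with $s=t-\tau\cdot\tau'$. Only finitely many values of $s$ arise, and each $q_{|s|}$ has a positive limit. ∎

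## Appendix B. Link probabilities for $\delta>2\gamma$

We prove Lemma 5 by comparing
$$\mathbb P(x\cdot y=0)=\int_{-\pi}^{\pi}\frac{d\psi}{2\pi}\,\mathbb Ee^{i\psi x\cdot y}\qquad\text{with}\qquad q_0=\int_{-\pi}^{\pi}\frac{d\psi}{2\pi}\,e^{-\ell(1-\cos\psi)}.$$
Put $\psi_0=L/\sqrt\ell$.

*Small frequencies.* Reveal the coordinates of both strings in order. Given the past, $x^\mu$ and $y^\mu$ are independent. Let $m_\mu,m'_\mu$ be their conditional means, and $r_\mu,r'_\mu$ their conditional probabilities of being nonzero. The chain rule for relative entropy and Pinsker's inequality give
$$\mathbb E\sum_\mu\big[m_\mu^2+(r_\mu-p)^2\big]=O(L),$$
and the same with primes. By Cauchy–Schwarz,
$$\mathbb E\sum_\mu|m_\mu m'_\mu|=O(L),\qquad\mathbb E\sum_\mu|r_\mu r'_\mu-p^2|=O(L+\sqrt{\ell L}).$$

The conditional characteristic function of $x^\mu y^\mu$ is
$$1-r_\mu r'_\mu(1-\cos\psi)+im_\mu m'_\mu\sin\psi.$$
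Compare it with $\phi=1-p^2(1-\cos\psi)$ and telescope over $\mu$. For $|\psi|\le\psi_0$ this yields
$$\big|\mathbb Ee^{i\psi x\cdot y}-\phi^P\big|=O\big(|\psi|L+\psi^2(L+\sqrt{\ell L})\big)=O(L^3/\sqrt\ell).$$
Also $|\phi^P-e^{-\ell(1-\cos\psi)}|\le Pp^4\psi^4\le L^4/\ell$. On this range the two integrals therefore differ by $O(L^4/\ell)$.

*Large frequencies.* Let $T$ be the operator with kernel $e^{i\psi zz'}$ on the $L^2$ space of a single entry. The kernel of $TT^*$ is
$$K(z,z')=1-p+p\cos(\psi(z-z')),$$
which lies in $[0,1]$ for $p\le1/2$. Two independent entries satisfy $|z-z'|=1$ with probability $2p(1-p)\ge p$. Hence
$$\|T\|^4\le\mathbb EK^2\le\mathbb EK\le1-p^2(1-\cos\psi).$$
The densities of $\nu_A$ and $\nu_B$ have $L^2(\nu)$ norm at most $N^5$. Thus for $\psi_0\le|\psi|\le\pi$,
$$\big|\mathbb Ee^{i\psi x\cdot y}\big|\le N^{10}\|T\|^P\le N^{10}e^{-L^2/20}.$$
The integrand of $q_0$ obeys the same bound. The total difference is $O(L^4/\ell)$, and $q_0\sim(2\pi\ell)^{-1/2}$. ∎
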